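# Minimax Rates for Adversarial Linear CMDPs with Arbitrary Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Wei and Lee (2026) obtain $\widetilde O(\sqrt K)$ regret and hard constraint violation over $K$ episodes in linear constrained Markov decision processes (CMDPs) with adversarial constraints. They assume that every episode starts from the same state. We show that this assumption cannot be removed, and we determine its exact price in $K$. With arbitrary initial states, feature dimension $d\ge4$ and horizon $H\ge2$, the minimax rate is $\widetilde\Theta(\sqrt K+K^{1-2/\kappa})$. If one policy is feasible from all initial states, then $\kappa=d-2$. If each initial state has its own feasible policy, then
$$\kappa=d-\frac{2(d-2)}{(d-1)H-2}.$$
Competing with the best feasible policy of each initial state gives a third exponent, which we determine for $H\ge3$. The lower bounds of order $K^{1-2/\kappa}$ hold with known transitions, an oblivious adversary, and cancellation of violations across episodes. One algorithm matches all three rates with unknown transitions and no cancellation.

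## 1 Introduction

In safe reinforcement learning, an agent minimizes a loss while keeping an expected safety cost below a threshold. Linear CMDPs model this problem when the state space is too large to enumerate (Ghosh et al., 2022). A separate line of work lets the safety requirement change adversarially between episodes (Zhu et al., 2025).

Yu, Wei and Lee (2026) combine the two directions. They improve the $\widetilde O(K^{3/4})$ rate of Yu, Bae and Lee (2026) to $\widetilde O(\sqrt K)$, without Slater's condition. Their guarantee covers hard violation, so slack in one episode cannot offset a violation in another.

Their model has a single initial state, whereas in applications each episode usually begins with a different patient, user or prompt. A dummy first step does not capture this, because it averages the constraint over initial states. For linear MDPs with a fixed loss, arbitrary initial states cost nothing (Jin et al., 2020). It is therefore natural to ask whether the $\sqrt K$ guarantee extends to them. We show that it does so only in very low dimension.

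**Main Contributions.** Table 1 summarizes the results.

- Suppose that one policy satisfies every constraint from every initial state. Every algorithm can still be forced to incur violation $K^{1-2/(d-2)}/256$. Once $d\ge2+\log_2K$, the violation is linear, even with a constant Slater margin (Theorem 1).
- If the feasible policy may depend on the initial state, the rate is strictly worse and its exponent depends on the horizon (Theorem 2). The proof links the first step to the later steps through a space-filling point set.
- We give matching upper bounds (Theorem 5), based on a multiscale elimination rule and a sharpened polytope approximation lemma.
- The $\sqrt K$ rate does extend to random initial states that are independent of the losses and constraints (Theorem 10).

**Table 1.** In the last three rows, the minimax rate is $\widetilde\Theta(\sqrt K+K^{1-2/\kappa})$, and $q=(d-1)H-2$.

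| Result | Initial states | Comparator | Loss | Rate | $d=7$, $H=3$ |
|---|---|---|---|---|---|
| Yu, Wei and Lee | fixed | one policy | adversarial | $\sqrt K$ | $K^{1/2}$ |
| Theorem 10 | independent | one per state | adversarial | $\sqrt K$ | $K^{1/2}$ |
| Setting I | arbitrary | one policy | announced | $\kappa=d-2$ | $K^{3/5}$ |
| Setting II | arbitrary | one per state | zero | $\kappa=d-2(d-2)/q$ | $K^{35/51}$ |
| Setting III, $H\ge3$ | arbitrary | one per state | fixed | $\kappa=d+1-2(d-1)/q$ | $K^{21/29}$ |

## 2 Problem Setting

**Notation.** Throughout, $d\ge4$ and $H,K,|\mathcal A|\ge2$. The norm $\|\cdot\|$ is Euclidean. Constants in $O(\cdot)$ may depend on $d$ and $H$. The symbol $\widetilde O(\cdot)$ also hides polylogarithmic factors in $K$, $|\mathcal A|$ and $1/\delta$. Nothing hidden depends on $|\mathcal S|$.

**Linear CMDPs.** We use the regularity conditions of Yu, Wei and Lee (2026). The sets $\mathcal S,\mathcal A$ are finite, and the known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|\le1$. A transition kernel is *valid* if
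$$\mathbb P_h(s'|s,a)=\phi(s,a)^\top\mu_h(s'),\qquad \Big\|\sum\nolimits_{s'}|\mu_h(s')|\Big\|\le\sqrt d .$$
The true kernel is valid and unknown. The loss $f_h^k=\phi^\top\theta_{f,h}^k$ and the constraint $g_h^k=\phi^\top\theta_{g,h}^k$ take values in $[0,1]$, and their parameters have norm at most $\sqrt d$. The threshold is $b\in[0,H]$.

Let $z^\pi(s)\in\mathbb R^{dH}$ stack the vectors $\mathbb E_\pi[\phi(s_h,a_h)\mid s_1=s]$, and stack the parameters likewise. The value of $\pi$ is then $V_{g^k}^\pi(s)=\langle\theta_g^k,z^\pi(s)\rangle$, and similarly for $f^k$. We have $\|z^\pi(s)\|\le\sqrt H$ and $\|\theta_f^k\|,\|\theta_g^k\|\le G:=\sqrt{dH}$.

**Arbitrary Initial States.** In episode $k$, the adversary announces $s_1^k$ and $\theta_f^k$. The agent chooses a Markov policy $\pi^k$ and observes a trajectory. Then $\theta_g^k$ is revealed.

A *comparator* is a sequence of Markov policies $\pi^{\star,k}$ with
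$$V_{g^j}^{\pi^{\star,k}}(s_1^k)\le b\qquad\text{for all }j,k\in[K].$$
Thus a comparator exists exactly when the feasibility assumption of Yu, Wei and Lee holds for each initial state separately. We study three settings, and in each we assume that a comparator of the stated kind exists.

- **Setting I.** The comparator uses the same policy in every episode. Put $p=q=d-2$.
- **Setting II.** Every comparator is allowed, and the loss is zero. Put $p=d-2$ and $q=(d-1)H-2$.
- **Setting III.** Every comparator is allowed, and the loss is the same in every episode. Put $p=d-1$ and $q=(d-1)H-2$.

In all three, define
$$\kappa=p+2-2p/q .$$
Against the best allowed comparator, the performance metrics are
$$\mathrm{Regret}(K)=\sum_k\big(V_{f^k}^{\pi^k}(s_1^k)-V_{f^k}^{\pi^{\star,k}}(s_1^k)\big),$$
$$\mathrm{Violation}(K)=\sum_k\big(V_{g^k}^{\pi^k}(s_1^k)-b\big),\qquad \mathrm{Violation}_{\rm Hard}(K)=\sum_k\big[V_{g^k}^{\pi^k}(s_1^k)-b\big]_+ .$$

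**Remark.** We announce the loss because otherwise regret is linear even without constraints. With $K$ distinct initial states and two actions whose losses are $(0,1)$ or $(1,0)$ at random, the expected regret is $K/2$. Our lower bounds use a zero or fixed loss, so they isolate the cost of the constraints.

## 3 Difficulty and Our Approach

With a fixed initial state, the comparator is one point of $\mathbb R^{dH}$. With arbitrary initial states it is a cloud of points, and a linear constraint can single out one of them. Indeed, the affine function
$$D_v(x,t)=t-2\langle v,x\rangle+\|v\|^2$$
satisfies $D_v(x,\|x\|^2)=\|x-v\|^2$. Among $N$ well-spread points in dimension $p$, it isolates one with strength $N^{-2/p}$. Taking $N=K$ gives the lower bound in Setting I.

The features of all $H$ steps offer more room. There a constraint, which we call a *cut*, can have the larger strength $N^{-2/q}$. However, the agent controls the later steps and can retreat from any cut. We prevent this with a second constraint, a *tether*, which penalizes retreat.

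A tether recognizes the initial state only through the first step, so its strength is $N^{-2/p}$. It must therefore be repeated $N^{2/p-2/q}$ times per cut. This gives $K=N^{1+2/p-2/q}$ episodes, each with violation $N^{-2/p}=K^{-2/\kappa}$.

The upper bound mirrors this calculation. We replace the comparator by a polytope with $N$ vertices, at a cost of $KN^{-2/p}$. We then learn the polytope at all scales at once, at a cost of $\int_0^1\min\{N,\gamma^{-q/2}\}\,d\gamma\approx N^{1-2/q}$.

## 4 Lower Bounds

### 4.1 Description of the Instances

Our instances have features $\phi(s,a)=(1,w(s,a))/\sqrt2$, where $w(s,a)\in\mathbb R^{d-1}$ has norm at most one. Every transition leads to a single *hub* state. This kernel is valid, with $\mu_h(\text{hub})=(\sqrt2,0,\dots,0)$. The threshold is $b=H/2$.

Write $\bar w_h=\mathbb E_\pi[w(s_h,a_h)]$, and consider an affine function
$$\omega_0+\sum\nolimits_h\langle\omega_h,\bar w_h\rangle\qquad\text{with}\qquad|\omega_0|+\max_h\|\omega_h\|\le\tfrac12. \tag{1}$$
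It equals $V_g^\pi-b$ for $g_h=\frac12+\omega_0\mathbb 1\{h=1\}+\langle\omega_h,w\rangle$. These functions take values in $[0,1]$, and their parameters have norm at most $\sqrt2$. We may therefore specify losses and constraints by functions of the form (1).

### 4.2 Main Results

In both theorems, the agent knows the transitions, and the initial states and constraints are fixed before play.

**Theorem 1.** *Let $\xi=K^{-2/(d-2)}/256$. For every algorithm, there is an instance of Setting I with two actions and zero loss such that*
$$\mathbb E[\mathrm{Violation}(K)]\ge\xi K=\tfrac1{256}K^{1-2/(d-2)} .$$
*In this instance, one deterministic policy satisfies every constraint from every initial state with margin $\xi$.*

**Theorem 2.** *There is a constant $c=c(d,H)>0$ such that the following holds for every algorithm.*

1. *Some instance of Setting II has $\mathbb E[\mathrm{Violation}(K)]\ge cK^{1-2/\kappa}$.*
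2. *If $H\ge3$, some instance of Setting III has $\mathbb E[\mathrm{Regret}(K)+\mathrm{Violation}(K)]\ge cK^{1-2/\kappa}$.*

**Comparison.** When $d\ge2+\log_2K$, Theorem 1 gives violation at least $K/1024$ with Slater margin at least $1/1024$. Hence no bound of the form $\mathrm{poly}(d,H,1/\xi)\,K^{1-\alpha}$ holds for a fixed $\alpha>0$. With a fixed initial state, Yu, Wei and Lee achieve $\mathrm{poly}(d,H)\sqrt K$ up to logarithms, with no margin at all.

## 5 Analysis of the Lower Bounds

We use random instances. A lower bound on the average implies the same bound for one realization. Below, $\mathbf e$ is the first basis vector, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

### 5.1 Proof of Theorem 1

Let $r=K^{-1/(d-2)}/8$, so that $\xi=r^2/4$. By volume, a maximal $4r$-separated subset of the ball of radius $1/2$ in $\mathbb R^{d-2}$ has at least $(8r)^{-(d-2)}=K$ points. Choose $y_1,\dots,y_K$ from it.

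At initial state $i$, action $a\in\{\pm1\}$ has
$$w(i,a)=\big(y_i+ar\mathbf e,\ \|y_i+ar\mathbf e\|^2\big).$$
This has norm at most one, since $\|y_i+ar\mathbf e\|\le5/8$. At the hub, $w=0$.

Episode $k$ starts from state $k$, and its constraint is
$$V_{g^k}^\pi-b=\tfrac14\big(3r^2-D_{y_k-\sigma_kr\mathbf e}(\bar w_1)\big).$$
Condition (1) holds because $\frac14(\frac{25}{64}+\frac{\sqrt{41}}4)<\frac12$.

For all $i$ and $k$, including $i=k$, the points $y_i+\sigma_ir\mathbf e$ and $y_k-\sigma_kr\mathbf e$ are at distance at least $2r$. The policy that plays $\sigma_i$ at state $i$ therefore has margin $r^2/4$ in every constraint.

The agent's policy $\pi^k$ is independent of $\sigma_k$. For either action at state $k$, the value of $D_{y_k-\sigma_kr\mathbf e}$ is $0$ or $4r^2$ with equal probability. Each episode thus has expected violation $r^2/4=\xi$. ∎

### 5.2 Proof of Theorem 2

Let $\ell=q-p$. The assumptions on $H$ give $\ell\ge p$, and we have $q\kappa=pq+2\ell$. Set
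$$M=2\lceil K^{1/(q\kappa)}\rceil,\qquad N=(M/2)^{pq},\qquad r=\frac{M^{-p}}8,\qquad\lambda=\frac{M^{-2\ell}}{16p}.$$
Since $K\le(M/2)^{pq+2\ell}$ and $M\le4K^{1/(q\kappa)}$,
$$K\lambda\le N/2,\qquad\lambda r^2=\frac{M^{-2q}}{1024p}\ge\frac{16^{-q}}{1024p}K^{-2/\kappa}. \tag{2}$$

We need a point set that fills dimension $q$ but is a Lipschitz graph over dimension $p$. The next lemma is proved in Appendix B.1.

**Lemma 3.** *There are $N$ points $(x_i,y_i)\in[0,\frac12]^p\times[0,\frac12]^\ell$ such that, for $i\ne j$,*
$$\|(x_i,y_i)-(x_j,y_j)\|\ge4r,\qquad\lambda\big(\|y_i-y_j\|+r\big)^2\le\|x_i-x_j\|^2 .$$

**The CMDP.** There are $N$ initial states and $2(d-1)$ actions. At the hub, $w$ ranges over the signed basis vectors. Thus each $\bar w_h$ with $h\ge2$ can be any vector of $\ell_1$-norm at most one. Since $(d-1)H=q+2$, we can write
$$2q\,(\bar w_1,\dots,\bar w_H)=(x,t,y,t')\in\mathbb R^p\times\mathbb R\times\mathbb R^\ell\times\mathbb R .$$

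At initial state $i$, every action has $w$ equal to the first $d-1$ coordinates of $(x_i,\|x_i\|^2)/(2q)$. This forces $x=x_i$. In Setting II it also forces $t=\|x_i\|^2$, while in Setting III the agent controls $t$. Define
$$\zeta_i=\big(x_i,\ \|x_i\|^2,\ y_i+\sigma_ir\mathbf e,\ \|y_i+\sigma_ir\mathbf e\|^2\big).$$
Since $\|\zeta_i\|_1\le2q$, some Markov policy attains $\zeta_i$ from state $i$.

**The constraints.** Consider the affine functions
$$\mathrm{Cut}_i=4r^2-D_{y_i-\sigma_ir\mathbf e}(y,t')-D_{x_i}(x,t),$$
$$\mathrm{Tether}_i=\lambda\big(D_{y_i}(y,t')-r^2\big)-D_{x_i}(x,t),\qquad \mathrm{Idle}=-D_{x_1}(x,t).$$
Each is nonpositive at every $\zeta_j$. This is clear for Idle, and $\mathrm{Cut}_i$ and $\mathrm{Tether}_i$ both vanish at $\zeta_i$. For $j\ne i$, Lemma 3 gives
$$\mathrm{Cut}_i(\zeta_j)\le4r^2-(4r-2r)^2=0,$$
$$\mathrm{Tether}_i(\zeta_j)\le\lambda(\|y_i-y_j\|+r)^2-\|x_i-x_j\|^2\le0 .$$
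Hence the policies attaining the points $\zeta_j$ form a comparator.

There is a constant $c_0(d,H)>0$ such that these functions, and the function $t$, satisfy (1) after multiplication by $c_0$. We use the scaled constraints. In Setting III, the loss has value $H/2+c_0t$.

**The adversary.** A pointer starts at $i=1$. While $i\le N$, each episode starts from state $i$ and proceeds as follows.

- With probability $\lambda/(1+\lambda)$, the constraint is $\mathrm{Cut}_i$ and the pointer advances.
- Otherwise, the constraint is $\mathrm{Tether}_i$.

If the pointer passes $N$, the remaining episodes use state $1$ and Idle. By (2) and Markov's inequality, this happens with probability at most $1/2$.

**The cost of an episode.** Suppose that the pointer is at $i\le N$. The agent's point $(x,t,y,t')$ is independent of $\sigma_i$ and of the current coin. Averaging $D_{y_i-\sigma_ir\mathbf e}$ over $\sigma_i$ gives $D_{y_i}+r^2$. The expected violation is therefore $c_0$ times
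$$\frac{\lambda}{1+\lambda}\big(3r^2-D_{y_i}\big)+\frac{\lambda}{1+\lambda}\big(D_{y_i}-r^2\big)-D_{x_i}
=\frac{2\lambda r^2}{1+\lambda}-\big(t-\|x_i\|^2\big).$$
The agent's choice of $(y,t')$ has canceled.

In Setting II, the last bracket is zero. In Setting III, $c_0$ times the bracket is the regret of the episode against $\zeta_i$. In both settings, violation plus regret against $\zeta_i$ has expectation at least $c_0\lambda r^2$. In an Idle episode, this sum is zero. The total is thus at least $c_0K\lambda r^2/2$, and (2) completes the proof. ∎

## 6 A Matching Algorithm

### 6.1 Description of Algorithm 1

The first component handles the unknown transitions. It lets the agent choose a feature expectation instead of a policy. The proof is in Appendix B.5.

**Lemma 4.** *Before episode $k$, the agent can construct for each state $s$ a nonempty compact convex set $X_k(s)\subseteq\{\|z\|\le\sqrt H\}$, and a Markov policy for each of its points, with the following property. Suppose that the agent chooses $z_k\in X_k(s_1^k)$ by any rule and executes the associated policy $\pi^k$. Then, with probability at least $1-\delta$,*
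$$z^\pi(s)\in X_k(s)\ \text{ for all }k,s,\pi,\qquad\text{and}\qquad\sum\nolimits_k\|z_k-z^{\pi^k}(s_1^k)\|=\widetilde O(\sqrt K).$$

**Hypotheses.** Call $Z'\subseteq Z$ a *$\gamma$-core* of $Z$ if every point of $Z$ is within distance $\gamma$ of $\operatorname{conv}Z'$. Set
$$\epsilon=K^{-2/\kappa},\quad J=\lceil\log_2K\rceil,\quad\gamma_j=2^{-j}\sqrt H,\quad\eta=\gamma_J/4,\quad m_j=\big\lceil CJ\min\{\epsilon^{-p/2},\gamma_j^{-q/2}\}\big\rceil,$$
where $C=C(d,H)$ is large enough for Lemma 8 below.

Let $\mathcal N$ be a smallest $\eta$-net of the ball of radius $\sqrt H$ in $\mathbb R^{dH}$, chosen inside the ball. A *hypothesis* is a nonempty set $Q\subseteq\mathcal N$ that has, for each $j\in[J]$, a $\gamma_j$-core of at most $m_j$ points. Fix one such core $Q^{(j)}$.

**Multiscale Regularizer.** For a distribution $\rho$ on hypotheses, let $\rho^{(j)}$ be the law of $Q^{(j)}$ when $Q\sim\rho$. With Ent denoting Shannon entropy, define
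$$\Psi(\rho)=-2G\sum_{j=1}^J\gamma_j\operatorname{Ent}(\rho^{(j)}),\qquad\mathcal E=2G\log|\mathcal N|\sum_{j=1}^J\gamma_jm_j .$$
Then $-\mathcal E\le\Psi\le0$. Since $q\ge2$, we have $\gamma\min\{m,\gamma^{-q/2}\}\le m^{1-2/q}$ for all $m,\gamma>0$. For $m=\epsilon^{-p/2}$, the right side equals $K^{1-2/\kappa}$. Consequently,
$$R:=\mathcal E+3K(G^2\epsilon+G\gamma_J)=\widetilde O(K^{1-2/\kappa}). \tag{3}$$

> **Algorithm 1.** Initially all hypotheses are live, $Y=1$ and $k_0=1$. In episode $k$:
>
> 1. For each live $Q$, let $z_k(Q)$ attain
> $$a_k(Q)=\min_{z\in X_k(s_1^k)}\big\{\langle\theta_f^k,z\rangle+YG\operatorname{dist}(z,\operatorname{conv}Q)\big\}.$$
> 2. Over distributions on live hypotheses, let $\rho_k$ minimize
> $$F_k(\rho)=\sum\nolimits_{\tau=k_0}^k\mathbb E_{Q\sim\rho}[a_\tau(Q)]+Y\Psi(\rho).$$
> 3. Execute the policy associated with $z_k=\mathbb E_{Q\sim\rho_k}[z_k(Q)]$.
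> 4. Observe $\theta_g^k$. Delete every $Q$ for which $c_k(Q):=\max_{z\in Q}[\langle\theta_g^k,z\rangle-b]_+$ exceeds $G\eta$.
> 5. Let $v_k=[\langle\theta_g^k,z_k\rangle-b]_+$. If $\sum_{\tau=k_0}^kv_\tau\ge2R$, end the current *phase*: set $Y\leftarrow2Y$ and $k_0\leftarrow k+1$.

### 6.2 Main Result of Algorithm 1

**Theorem 5.** *In each setting, against any adaptive adversary, Algorithm 1 satisfies with probability at least $1-\delta$*
$$\mathrm{Regret}(K),\ \mathrm{Violation}_{\rm Hard}(K)\le\widetilde O\big(\sqrt K+K^{1-2/\kappa}\big).$$

**Corollary 6.** *In Settings I and II, and in Setting III with $H\ge3$, the minimax value of $\max\{\mathbb E\,\mathrm{Regret}(K),\ \mathbb E\,\mathrm{Violation}_{\rm Hard}(K)\}$ is $\widetilde\Theta(\sqrt K+K^{1-2/\kappa})$. Here the number of states is unrestricted, and $|\mathcal A|\ge2(d-1)$ is fixed.*

In particular, $\widetilde O(\sqrt K)$ is attainable in Setting I exactly when $d\le6$. It already fails in Setting II at $(d,H)=(5,3)$, where the rate is $K^{6/11}$. It fails in Setting III at $(4,3)$, where the rate is $K^{15/29}$.

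### 6.3 Analysis of Algorithm 1

The analysis uses three lemmas, which are proved in Appendix B. Part (a) of the first is classical (Dudley, 1974; Bronshtein and Ivanov, 1975). Part (b) saves one dimension when the points lie above the boundary of a projection. This saving is what makes our two bounds meet.

**Lemma 7.** *Let $Z$ be a finite nonempty subset of the unit ball of $\mathbb R^n$, and let $\gamma\in(0,1]$. Constants below depend only on $n$.*

*(a) $Z$ has a $\gamma$-core consisting of $O(\gamma^{-(n-1)/2})$ vertices of $\operatorname{conv}Z$.*

*(b) Write $\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}$ with $n_1,n_2\ge1$. Suppose that each $(x,y)\in Z$ maximizes $\langle\nu,x\rangle$ over $Z$ for some unit vector $\nu\in\mathbb R^{n_1}$. Then $Z$ has a $\gamma$-core of size $O(\gamma^{-(n-2)/2}\log(2/\gamma))$.*

Fix an allowed comparator, and write $z_k^\star=z^{\pi^{\star,k}}(s_1^k)$.

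**Lemma 8.** *There is a hypothesis $Q^\star$ that is never deleted and has the following property. For every $k$, some Markov policy has a feature expectation $\tilde z_k$ from $s_1^k$ with*
$$\operatorname{dist}(\tilde z_k,\operatorname{conv}Q^\star)\le G\epsilon+\eta,\qquad\langle\theta_f^k,\tilde z_k-z_k^\star\rangle\le2G^2\epsilon .$$

**Lemma 9.** *On the event of Lemma 4, every phase $I$ with dual weight $Y$, finished or not, satisfies*
$$\sum\nolimits_{k\in I}\big(\langle\theta_f^k,z_k-z_k^\star\rangle+Yv_k\big)\le YR. \tag{4}$$

**Proof of Theorem 5.** Call $\langle\theta_f^k,z_k-z_k^\star\rangle$ the surrogate regret of episode $k$. Phase $i=0,1,\dots$ has $Y=2^i$. By (4), its surrogate regret is at most $2^iR$, and at most $-2^iR$ if the phase finishes. Summing over phases bounds the total surrogate regret by $R$.

The surrogate regret of a phase is at least $-2G\sqrt HK$, and $R\ge1$. So only $O(\log K)$ phases finish. Each phase has $\sum v_k\le2R+G\sqrt H$, and hence $\sum_{k=1}^Kv_k=O(R\log K)$.

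Replacing $z_k$ by $z^{\pi^k}(s_1^k)$ changes either total by at most $G\sum_k\|z_k-z^{\pi^k}(s_1^k)\|$. Lemma 4 and (3) complete the proof. ∎

## 7 Extension to Independent Initial States

Random initial states do not by themselves restore the $\sqrt K$ rate. In the proof of Theorem 1, draw an index uniformly from $[K]$ in every episode, and use its state and its constraint. The episodes are then i.i.d. given the signs. Each index is new with probability at least $1/e$, so the expected hard violation is at least $\xi K/e$.

The obstruction is the dependence between the initial state and the constraint. Without it, the guarantee of Yu, Wei and Lee extends, including adversarial losses.

**Theorem 10.** *Fix any sequence $(f^k,g^k)$, with both functions revealed after episode $k$. Let the initial states be i.i.d. Suppose that each state $s$ in their support has a policy $\pi^s$ that satisfies all $K$ constraints from $s$. Then some algorithm has expected hard violation $\widetilde O(\sqrt K)$ and expected regret $\widetilde O(\sqrt K)$ against every such fixed family $(\pi^s)$.*

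**Proof.** For every state $s$, maintain a point $z_k(s)\in X_k(s)$ and a separate weight $Y$. Update them in every episode, whether or not $s$ occurs. Take a subgradient step of size $K^{-1/2}$ on
$$z\mapsto\langle\theta_f^k,z\rangle/Y+[\langle\theta_g^k,z\rangle-b]_+ ,$$
and project onto $X_{k+1}(s)$. Double $Y$ as in Algorithm 1, with $R=2(H+G^2)\sqrt K$. In episode $k$, play $z_k(s_1^k)$.

Apply Lemma 4 with $\delta=1/K$. On its event, no projection increases the distance to $z^{\pi^s}(s)$. Distances are at most $2\sqrt H$, and subgradients have norm at most $2G$. The telescoping bound for online gradient descent (Zinkevich, 2003) therefore gives (4) for each $s$ in the support.

As in the proof of Theorem 5, each such $s$ has surrogate regret and violation $\widetilde O(\sqrt K)$, summed over all $K$ episodes. Since $s_1^k$ is independent of the points $z_k(\cdot)$, the agent's expected surrogate totals are averages of these totals over $s$. Lemma 4 transfers them to the executed policies. ∎

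## 8 Conclusion

The $\widetilde O(\sqrt K)$ guarantee for adversarial linear CMDPs extends to independent initial states, but in general not to arbitrary ones. For the latter we determined the optimal exponent under three benchmarks. The horizon enters the exponent only when the feasible policy may depend on the initial state.

Our upper bounds are statistical: they use the whole feature map and are not computationally efficient. We have not optimized the prefactors in $d$ and $H$, and the exact rate of Setting III with $H=2$ remains open.

## Appendix A: Related Work

**Adversarial Constraints.** With a fixed decision set and a common feasible point, Sinha and Vaze (2024) obtain $\widetilde O(\sqrt K)$ regret and hard violation. Our doubling of $Y$ is a discrete form of their exponential Lyapunov function, which Yu, Wei and Lee also use. Supantha and Sinha (2025) allow moving comparators. Their bounds depend on a path length, which can be linear in $K$ here.

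**Convex Geometry.** Cutting independent caps from a curved surface is the classical way to bound the entropy of convex sets from below (Dudley, 1974). Theorem 1 adapts this idea. Balasundaram et al. (2026) use caps to prove an $\Omega(K^{(d-1)/(2d)})$ violation bound for one particular algorithm. Our bounds apply to every algorithm and can exceed $\sqrt K$. Lemma 3 rearranges digits, as in Lebesgue's space-filling curve.

**Multiscale Learning.** Our regularizer follows the multiscale entropy of Bubeck et al. (2018) and the algorithmic chaining of Cesa-Bianchi et al. (2017). Entropy integrals without a square root appear in realizable online regression (Doron-Arad et al., 2026). Lemma 4 combines the covering argument of Jin et al. (2020) with the moment matching of Ziebart et al. (2010).

## Appendix B: Deferred Proofs

### B.1 Proof of Lemma 3

Index the points by arrays $(c_{j,n})_{j\in[p],n\in[q]}$ with entries in $\{0,\dots,M/2-1\}$. There are $N$ such arrays. Define the coordinates of the corresponding point by
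$$x[j]=\sum_{n=1}^qc_{j,n}M^{-n},\qquad y[j]=\sum_{n=1}^pc_{j,\ell+n}M^{-n}\qquad(j\le p),$$
$$y[n]=\sum_{j=1}^pc_{j,n}M^{-j}\qquad(p<n\le\ell).$$
All coordinates lie in $[0,\frac12]$.

Let $\delta_n$ be integers with $|\delta_n|\le M/2-1$, and let $n_0$ be the first index with $\delta_{n_0}\ne0$. Then $\sum_{n>n_0}|\delta_n|M^{-n}\le M^{-n_0}/2$. It follows that
$$\Big|\sum_n\delta_nM^{-n}\Big|\ge\max\Big\{\tfrac12M^{-n_0},\ \tfrac13\sum_n|\delta_n|M^{-n}\Big\}. \tag{5}$$

Take two distinct arrays, with points $(x,y)$ and $(x',y')$. Every entry of an array is among the first $p$ digits of some coordinate of $(x,y)$. By (5), some coordinate therefore differs by at least $M^{-p}/2=4r$.

Each entry occurs at most once in $y$, with weight at most $M^\ell$ times its weight in $x$. So (5) gives
$$\|y-y'\|\le3M^\ell\|x-x'\|_1\le3\sqrt p\,M^\ell\|x-x'\|.$$
Also $\|x-x'\|\ge M^{-q}/2$, and hence $r\le M^\ell\|x-x'\|/4$. Together these give $\|y-y'\|+r\le4\sqrt p\,M^\ell\|x-x'\|=\lambda^{-1/2}\|x-x'\|$. ∎

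### B.2 Proof of Lemma 7

Let $P$ be a polytope, and let $z$ maximize $\langle w,\cdot\rangle$ over $P$. Let $z'$ be the projection onto $P$ of a point $z^\circ$ with $\|z^\circ-(z+w)\|\le\sqrt\gamma$. Since $\langle z^\circ-z',z-z'\rangle\le0$,
$$\langle w,z-z'\rangle\le\langle z+w-z^\circ,z-z'\rangle-\|z-z'\|^2\le\gamma/4. \tag{6}$$
By Carathéodory's theorem, $z'$ is a convex combination of at most $n+1$ vertices of $P$. By separation, a subset is a $\gamma$-core if its support function is within $\gamma$ of that of $Z$ in every unit direction.

(a) Take a $\sqrt\gamma$-net of the sphere of radius $2$, of size $O(\gamma^{-(n-1)/2})$. Project it onto $\operatorname{conv}Z$, and keep the vertices that represent the projections. Given a unit vector $u$ with maximizer $z$, choose $t\ge1$ such that $\|z+tu\|=2$. Then apply (6) with $w=tu$.

(b) Take a $\sqrt\gamma$-net of the product of spheres $\{\|x\|=4\}\times\{\|y\|=2\}$, of size $O(\gamma^{-(n-2)/2})$. For each power of two $\alpha\in[\gamma/16,1]$, project the net onto
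$$P_\alpha=\operatorname{conv}\{(x,\alpha y):(x,y)\in Z\}.$$
Keep the points of $Z$ that correspond to the representing vertices. Their number is as claimed.

First let $u=(u_x,u_y)$ satisfy $\|u_x\|\le1$ and $\gamma/8\le\|u_y\|\le1$. Let $(x,y)\in Z$ maximize $\langle u,\cdot\rangle$, and let $\nu$ be its unit vector from the hypothesis. Choose $\alpha$ with $\|u_y\|/\alpha\in[1,2]$, and put $\tilde u=(u_x,u_y/\alpha)$. The point $z=(x,\alpha y)$ maximizes both $\tilde u$ and $(\nu,0)$ over $P_\alpha$.

Choose $t>0$ with $\|\alpha y+tu_y/\alpha\|=2$. Then $t\in[\frac12,3]$, so $\|x+tu_x\|\le4$. Next choose $t'\ge0$ with $\|x+tu_x+t'\nu\|=4$. For $w=t\tilde u+t'(\nu,0)$, the point $z+w$ lies on the product of spheres. Applying (6) to a nearby net point gives
$$t\langle\tilde u,z-z'\rangle\le\langle w,z-z'\rangle\le\gamma/4 .$$
Thus the two support functions differ by at most $\gamma/2$ at $u$.

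Every other unit vector is within $\gamma/8$ of such a $u$. Both support functions are $1$-Lipschitz, so they differ there by at most $\gamma/2+\gamma/4$. ∎

### B.3 Proof of Lemma 8

Transition probabilities sum to one, so all features lie in the hyperplane $L=\{x:\langle x,\sum_{s'}\mu_1(s')\rangle=1\}$. Hence $Z^\star=\{z_k^\star:k\in[K]\}$ lies in the affine space $L^H$, of dimension $(d-1)H$.

We construct $Z'\subseteq Z^\star$ with $|Z'|=O(\epsilon^{-p/2})$ that has $(\gamma_j/2)$-cores of size $O(J\gamma_j^{-q/2})$. We apply Lemma 7 inside the relevant affine space, after rescaling by $\sqrt H$.

**Setting I.** Take $Z'=Z^\star$ and $\tilde z_k=z_k^\star$. Then $|Z'|\le K=\epsilon^{-p/2}$. The law of $s_2$ is linear in the first block of $z_k^\star$, and the comparator's policy does not depend on $k$. So $z_k^\star$ is a fixed linear function of its first block, and $Z'$ has affine dimension at most $d-1=q+1$. Lemma 7(a) supplies the cores.

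**Settings II and III.** Choose orthonormal coordinates $(x,y)\in\mathbb R^{p+1}\times\mathbb R^{q-p+1}$ on $L^H$ so that $x$ determines both the first block of $z$ and the loss $\langle\theta_f,z\rangle$. This takes $d-1$ coordinates in Setting II and at most $d$ in Setting III.

Apply Lemma 7(a) to the $x$-coordinates of $Z^\star$, at accuracy $\epsilon$. Let $Z'$ contain one preimage in $Z^\star$ of each selected vertex. Then $Z'$ has the required size and satisfies the hypothesis of Lemma 7(b), which supplies the cores.

For each $k$, some $\bar z\in\operatorname{conv}Z'$ has its $x$-coordinate within $\epsilon$ of that of $z_k^\star$. Their first blocks thus differ by a vector $\Delta$ with $\|\Delta\|\le\epsilon$, and their losses differ by at most $G\epsilon$.

The point $\bar z$ is the feature expectation of a mixture of pairs (initial state, policy). Let $\bar\pi_h(\cdot|s)$ be the conditional law of $a_h$ given $s_h=s$ under this mixture, chosen arbitrarily at unreached states. Started from the mixture's law of $s_2$, the policy $\bar\pi$ reproduces the mixture's law of $(s_h,a_h)$ for every $h\ge2$, by induction on $h$.

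Now start from $s_1^k$, follow $\pi^{\star,k}$ at step $1$, and follow $\bar\pi$ afterwards. Let $\tilde z_k$ be the resulting feature expectation. The two laws of $s_2$ differ in $\ell_1$ by $\sum_{s'}|\mu_1(s')^\top\Delta|\le\sqrt d\,\epsilon$. Every block of $\tilde z_k-\bar z$ therefore has norm at most $\sqrt d\,\epsilon$. Hence
$$\|\tilde z_k-\bar z\|\le G\epsilon,\qquad\langle\theta_f,\tilde z_k-z_k^\star\rangle\le G^2\epsilon+G\epsilon\le2G^2\epsilon .$$

**Rounding.** Obtain $Q^\star$ by moving each point of $Z'$ to a nearest point of $\mathcal N$. Since $2\eta\le\gamma_j/2$, a $(\gamma_j/2)$-core of $Z'$ becomes a $\gamma_j$-core of $Q^\star$. Also, $Q^\star$ is a core of itself. So $Q^\star$ is a hypothesis when $C$ is large enough.

Every point of $Z'$ satisfies every constraint, so $c_k(Q^\star)\le G\eta$ and $Q^\star$ is never deleted. Finally, rounding increases the distance to the convex hull by at most $\eta$. ∎

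### B.4 Proof of Lemma 9

The function $x\log x$ has slope $-\infty$ at zero. Therefore $\rho_k^{(j)}$ gives positive mass to the $j$-th core of every hypothesis that is live at the start of episode $k$. In particular, $F_k$ is differentiable at $\rho_k$. For every distribution $\rho$ on those hypotheses, first-order optimality gives
$$F_k(\rho)-F_k(\rho_k)\ge2GY\sum\nolimits_j\gamma_j\,\mathrm{KL}\big(\rho^{(j)}\,\|\,\rho_k^{(j)}\big).$$

Suppose now that $\rho$ is supported on hypotheses that survive episode $k$. If $c_k(Q)>2G\gamma_j$, then some point of $Q^{(j)}$ violates the constraint by more than $G\gamma_j\ge G\eta$. Every hypothesis with this $j$-th core is then deleted. Hence $\rho^{(j)}$ vanishes on a set of $\rho_k^{(j)}$-mass at least $\rho_k(c_k>2G\gamma_j)$. Since $-\log(1-x)\ge x$, the $j$-th divergence is at least this mass.

Because $c_k\le G\sqrt H$, a dyadic decomposition gives
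$$c_k\le2G\gamma_J+2G\sum\nolimits_j\gamma_j\mathbb 1\{c_k>2G\gamma_j\}.$$
Combining these bounds,
$$F_k(\rho)\ge F_k(\rho_k)+Y\big(\mathbb E_{\rho_k}c_k-2G\gamma_J\big). \tag{7}$$

Apply (7) with $\rho=\rho_{k+1}$, except in the last episode of the phase, where we use the point mass at $Q^\star$. Within the phase,
$$F_{k+1}(\rho_{k+1})=F_k(\rho_{k+1})+\mathbb E_{\rho_{k+1}}a_{k+1},\qquad F_{k_0}(\rho_{k_0})\ge\mathbb E_{\rho_{k_0}}a_{k_0}-Y\mathcal E .$$
Since $\Psi$ vanishes at point masses, telescoping yields
$$\sum_{k\in I}\mathbb E_{\rho_k}[a_k+Yc_k]\le\sum_{k\in I}a_k(Q^\star)+Y(\mathcal E+2GK\gamma_J).$$

For all $z$ and $Q$, we have $[\langle\theta_g^k,z\rangle-b]_+\le G\operatorname{dist}(z,\operatorname{conv}Q)+c_k(Q)$. By Jensen's inequality, the $k$-th summand on the left is therefore at least $\langle\theta_f^k,z_k\rangle+Yv_k$.

On the right, use $\tilde z_k\in X_k(s_1^k)$ and $Y\ge1$. Lemma 8 gives
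$$a_k(Q^\star)\le\langle\theta_f^k,z_k^\star\rangle+Y(3G^2\epsilon+G\eta).$$
The definition of $R$ now gives (4). ∎

### B.5 Proof of Lemma 4

Write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$. Fix $k$ and an initial state $s$. Put
$$u_h=\|\phi\|_{(\Lambda_h^k)^{-1}}\le1,\qquad\psi_h=(\phi,u_h)\in\mathbb R^{d+1}.$$
For a valid kernel $P$ and a policy $\pi$, let $\chi(P,\pi)$ stack the expectations of $\psi_h(s_h,a_h)$. Let $z(P,\pi)$ be its feature part, and let $U(P,\pi)=\sum_h\mathbb E\,u_h(s_h,a_h)$.

Call $\pi$ *softmax* if $\pi_h(a|\cdot)\propto\exp\langle w_h,\psi_h(\cdot,a)\rangle$ with $\|w_h\|\le W:=4GHK\log|\mathcal A|$.

**Step 1: moment matching.** We claim that for every valid $P$ and every $\pi$, some softmax $\pi'$ satisfies $\|\chi(P,\pi')-\chi(P,\pi)\|\le1/K$.

For $v=(v_h)\in\mathbb R^{(d+1)H}$, set $V_{H+1}=0$ and
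$$Q_h=\langle v_h,\psi_h\rangle+P_hV_{h+1},\qquad V_h=\log\sum\nolimits_ae^{Q_h(\cdot,a)},\qquad\pi_h^v\propto e^{Q_h}.$$
Backward induction gives $\nabla_vV_1(s)=\chi(P,\pi^v)$ and $V_1(s)\ge\langle v,\chi(P,\pi)\rangle$.

Minimize $V_1(s)-\langle v,\chi(P,\pi)\rangle+\|v\|/K$ over $v$. The value at $v=0$ is $H\log|\mathcal A|$, so a minimizer exists and has $\|v\|\le KH\log|\mathcal A|$. Optimality gives $\|\chi(P,\pi^v)-\chi(P,\pi)\|\le1/K$.

Moreover, $|V_h|\le\sqrt{2H}\|v\|+H\log|\mathcal A|$. Since $P$ is valid, $Q_h=\langle w_h,\psi_h\rangle$ with $\|w_h\|\le\|v\|+\sqrt d\,\|V_{h+1}\|_\infty\le W$. So $\pi^v$ is softmax.

**Step 2: a plausible kernel.** Let $\mathcal V$ consist of all functions $\sum_a\pi(a|\cdot)\langle\vartheta,\psi(\cdot,a)\rangle$, where
$$\psi=(\phi,\|B\phi\|),\qquad\pi\propto e^{\langle w,\psi\rangle},\qquad\|B\|_{\rm op}\le1,\quad\|w\|\le W,\quad\|\vartheta\|\le1 .$$
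These functions are bounded by $\sqrt2$. They are $O(1+W)$-Lipschitz in their $d^2+2d+2$ parameters, so their $1/K$-covering number has logarithm $\widetilde O(1)$.

By Lemma 11(a) and a union bound over $h$, there is $\beta=\widetilde O(1)$ such that, with probability at least $1-\delta/2$,
$$\Big\|\sum_{\tau<k}\phi_h^\tau\big(V(s_{h+1}^\tau)-\mathbb P_hV(s_h^\tau,a_h^\tau)\big)\Big\|_{(\Lambda_h^k)^{-1}}\le\beta \tag{8}$$
for all $k$, all $h<H$ and all $V\in\mathcal V$.

In episode $k$, let $\hat P$ be a valid kernel that satisfies (8) in place of $\mathbb P$. If none exists, take any valid kernel. Work on the event (8), and put $\Delta=\sum_{s'}(\hat\mu_h(s')-\mu_h(s'))V(s')$. Then
$$\|(\Lambda_h^k-I)\Delta\|_{(\Lambda_h^k)^{-1}}\le2\beta,\qquad\|\Delta\|\le3\sqrt d .$$
Hence $\|\Delta\|_{\Lambda_h^k}\le2\beta+3\sqrt d$, and $|(\hat P_h-\mathbb P_h)V|\le(2\beta+3\sqrt d)\,u_h$.

Let $\pi$ be softmax and let $v$ be a unit vector. Under either kernel, the value functions of $\pi$ for the rewards $\langle v_h,\psi_h\rangle$ are bounded by $\sqrt{2H}$. Their coefficient vectors have norm at most $1+\sqrt{2dH}\le3G$, so they belong to $3G\,\mathcal V$.

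The difference of the two initial values is $\sum_h\mathbb E[(\hat P_h-\mathbb P_h)V_{h+1}]$. Here the expectation may be taken under either kernel, with $V$ computed under the other. With $\alpha=3G(2\beta+3\sqrt d)$, we conclude that
$$\|\chi(\hat P,\pi)-\chi(\mathbb P,\pi)\|\le\alpha\min\{U(\hat P,\pi),U(\mathbb P,\pi)\}. \tag{9}$$

**Step 3: the sets.** Define
$$X_k(s)=\big\{z:\ \|z\|\le\sqrt H,\ \ \|z-z(\hat P,\pi)\|\le\alpha U(\hat P,\pi)+1/K\text{ for some Markov }\pi\big\}.$$
The vectors $\chi(\hat P,\pi)$ form a linear image of the occupancy polytope, so $X_k(s)$ is nonempty, compact and convex. Step 1 under $\mathbb P$, followed by (9), shows that it contains every $z^\pi(s)$.

**Step 4: the policies.** Given $z_k\in X_k(s_1^k)$ with witness $\pi$, execute the softmax policy $\pi^k$ that matches $\pi$ under $\hat P$ in Step 1. Put $U_k=U(\mathbb P,\pi^k)$ and $e_k=\alpha U_k+1/K$.

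By (9), $\|\chi(\hat P,\pi)-\chi(\mathbb P,\pi^k)\|\le e_k$. Thus $U(\hat P,\pi)\le U_k+\sqrt He_k$, and
$$\|z_k-z^{\pi^k}(s_1^k)\|\le\alpha U(\hat P,\pi)+1/K+e_k\le(2+\alpha\sqrt H)\,e_k .$$
Azuma's inequality, Lemma 11(b) and the Cauchy–Schwarz inequality give, with probability at least $1-\delta/2$,
$$\sum\nolimits_kU_k\le H\sqrt{2dK\log(K+1)}+H\sqrt{2K\log(2/\delta)} .$$
A union bound completes the proof. ∎

### B.6 Proof of Corollary 6

The upper bound is Theorem 5 with $\delta=1/K$. Theorems 1 and 2 give the term $K^{1-2/\kappa}$, after duplicating actions if necessary. The term $\sqrt K$ follows from the standard two-armed example.

Use one initial state, whose two actions have the basis vectors $e_1,e_2$ as features, and two absorbing states with features $e_1,e_2$. The actions lead to the first absorbing state with probabilities $\frac12$ and $\frac12+\Delta$, in unknown order, where $\Delta=1/(4\sqrt K)$. That state has constraint cost $1$ at step $2$. All other costs and all losses are zero, and $b=\frac12$.

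The two orders induce laws of the interaction with KL divergence at most $16K\Delta^2/3=1/3$. Their total variation distance is therefore below $1/2$. On average over the orders, the wrong action has probability at least $1/4$ in each episode. The expected violation is thus at least $\sqrt K/16$. ∎

## Appendix C: Auxiliary Lemma

**Lemma 11** (Jin et al., 2020, Lemmas D.4 and D.2). *Let $(s_\tau)$ be a state process adapted to $(\mathcal F_\tau)$. Let $\phi_\tau\in\mathbb R^d$ be $\mathcal F_{\tau-1}$-measurable with $\|\phi_\tau\|\le1$, and put $\Lambda_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$.*

*(a) Let $\mathcal V$ be a class of functions bounded by $B$, with sup-norm $\varepsilon$-covering number $N_\varepsilon$. With probability at least $1-\delta$, for all $k$ and all $V\in\mathcal V$,*
$$\Big\|\sum_{\tau\le k}\phi_\tau\big(V(s_\tau)-\mathbb E[V(s_\tau)\mid\mathcal F_{\tau-1}]\big)\Big\|_{\Lambda_k^{-1}}^2\le4B^2\Big(\frac d2\log(k+1)+\log\frac{N_\varepsilon}\delta\Big)+8k^2\varepsilon^2 .$$

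*(b) For all $k$, $\ \sum_{\tau\le k}\|\phi_\tau\|_{\Lambda_{\tau-1}^{-1}}^2\le2\log\det\Lambda_k\le2d\log(k+1)$.*
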